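\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1} \ \textbf{#2.}\ }

\title[The optimal synthesis for rotor balancing]
{The optimal synthesis for rotor balancing with two masses per head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A rotor is balanced by two heads, each carrying two equal movable masses. We study the infinite-horizon optimal control problem posed for this device by Gnuffi, Pighin and Sakamoto. For each head, and for every nonzero imbalance, the number of optimal trajectories and their limits are determined for all initial data. Up to reflections, uniqueness fails precisely on one smooth monotone switching curve and on certain segments where the two masses coincide. Away from this set the optimal feedback is locally Lipschitz. If the imbalance differs from the largest force that the head can produce, the feedback is real analytic there, and the optimal trajectories converge exponentially with an explicit sharp exponent. If the two are equal, the distance to the limit is asymptotic to $2/t$ in normalized time, unless the two masses coincide at all times. The proof combines reflections, a comparison principle and Riccati inequalities which exclude focal points.
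\end{abstract}

\maketitle

\section{Introduction}

A rotor whose mass is unevenly distributed vibrates. One remedy is to mount movable masses on it and to reposition them while it turns. Active balancing of this kind has been studied, for instance, for accelerating rotors \cite{ZS} and for rotating spacecraft payloads \cite{Mer}.

Gnuffi, Pighin and Sakamoto \cite{GPS} formulated the choice of the motion as a variational problem on an infinite time interval. Their main result \cite[Proposition 1]{GPS} states that minimizers exist, solve the Euler--Lagrange equations and converge to some steady optimum. The convergence is exponential, with an unspecified exponent, when the imbalance is strictly below a threshold. The result does not say whether the minimizer is unique or which steady optimum it selects. At the threshold, the estimate of \cite[Lemma 3.2]{GPS} gives the rate $t^{-1/16}$. We know of no later work on these questions for this model.

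General theory gives partial answers. The value function is semiconcave, so the minimizer is unique for almost every initial datum \cite{CS}, but this does not locate the exceptional data. Near a nondegenerate steady optimum, the value function is smooth and is described by a stable manifold \cite{Luk,SvdS}. The same hyperbolicity underlies the exponential turnpike theorem of \cite{TZ}. These arguments are local: far from the steady optimum the stable manifold may fold, and at the threshold hyperbolicity is lost.

In the present work we give the global description, with no smallness assumption on the initial datum or on the imbalance. We identify the set where the minimizer is not unique, count the minimizers there, and prove regularity of the value function elsewhere. We also obtain the exact speed of convergence, which at the threshold is $1/t$ unless the two masses move together. The switching curve is characterized and localized, but we have no closed formula for it. Exponential decay above the threshold is the easy part: apart from the value of the exponent and the uniformity of the constant, it follows from \cite[Proposition 6]{GPS} and a Hessian computation.

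Several of our tools are classical. Convexity of the kinetic energy in the square of the unknown is the device of Benguria, Brezis and Lieb \cite{BBL}. Comparing minimizers through their minimum and maximum is standard in Aubry--Mather theory \cite{Ban} and in submodular optimization \cite{Top}. Excluding focal points by Riccati inequalities goes back to Legendre; see \cite{Reid}. The main new work is to construct suitable Riccati bounds in the region where the convexity is not available.

The paper is organized as follows. In section \ref{sec:model} we recall the model. The main result is Proposition \ref{main}, stated in subsection \ref{sub:statement}. The steady problem is treated in subsection \ref{sub:steady}. In subsection \ref{sub:general} we prove the auxiliary results, and in subsection \ref{sub:proof} we deduce Proposition \ref{main}. Section \ref{sec:closed} concerns the feedback law and section \ref{sec:concl} lists open questions. Two computational lemmas are proved in the Appendix. Table \ref{tab} collects the notation.

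\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
$\T$ & $\mathbb{R}/2\pi\mathbb{Z}$\\
$\Phi=(\alpha,\gamma)$ & intermediate angle and gap angle of one head\\
$\rho$ & imbalance divided by the largest force of the head\\
$u,\ v,\ a,\ b$ & $\cos\alpha,\ \cos\gamma,\ \sin^2\alpha,\ \sin^2\gamma$\\
$\dot f,\ f'$ & forward and backward time derivatives, $f'=-\dot f$\\
$p,\ q$ & $\alpha',\ \gamma'$\\
$\cD,\ \cB,\ X_*$ & $[0,\pi]^2,\ (0,\pi/2)^2,\ (\pi/2,\pi/2)$\\
$\le,\ \wedge,\ \vee$ & componentwise order, minimum and maximum\\
\hline
\end{tabular}
\medskip
\caption{Notation.}\label{tab}
\end{table}

\section{The model}\label{sec:model}

We use the model of \cite{GPS}. The rotor turns with angular velocity $\omega$. For $i=1,2$, head $i$ carries two masses $m_i$ at distance $r_i$ from the axis, at angles $\alpha_i\pm\gamma_i$ in a frame attached to the rotor. They produce the force
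\[
B_i=k_i\cos\gamma_i\,(\cos\alpha_i,\sin\alpha_i),\qquad k_i=2m_ir_i\omega^2 .
\]
The imbalance is a given force $F_i$ in the plane of the head. With $G=\sum_i\|B_i+F_i\|^2$ and $\beta>0$, one minimizes
\begin{equation}\label{J}
J=\frac12\int_0^\infty\Big[\sum_{i=1}^2(\dot\alpha_i^2+\dot\gamma_i^2)+\beta\,(G-\inf G)\Big]dt
\end{equation}
for given initial angles.

Set $\rho_i=\|F_i\|/k_i$ and $\nu_i=k_i\sqrt\beta$, and measure $\alpha_i$ from the direction of $-F_i$. Writing $(\alpha_i,\gamma_i)(t)=\Phi_i(\nu_it)$, we get $J=\nu_1K_{\rho_1}(\Phi_1)+\nu_2K_{\rho_2}(\Phi_2)$, where
\begin{equation}\label{K}
K_\rho(\Phi)=\int_0^\infty\Big[\frac12\|\dot\Phi\|^2+Q(\Phi)\Big]dt,\qquad
2Q=v^2-2\rho uv+\kappa,\qquad
\kappa=\begin{cases}\rho^2,&\rho\le1,\\ 2\rho-1,&\rho\ge1.\end{cases}
\end{equation}
Thus the minimizers of \eqref{J} are exactly the pairs of rescaled minimizers of \eqref{K}. The threshold condition of \cite{GPS} reads $\rho_1,\rho_2<1$.

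\section{The control problem}

Fix $\rho>0$; the elementary case $\rho=0$ is in Remark \ref{zero}. A \emph{minimizer from} $X\in\T^2$ is a curve minimizing $K=K_\rho$ among the $H^1_{loc}$ curves with $\Phi(0)=X$. The minimal value is denoted by $V(X)$.

We use the following facts from \cite[Propositions 3, 4 and 5]{GPS}, valid for any analytic $Q\ge0$ on a torus with a finite nonempty zero set. Minimizers exist. Each of them is smooth, converges to a zero $\overline\Phi$ of $Q$, and satisfies
\begin{equation}\label{energy}
\ddot\Phi=\nabla Q(\Phi),\qquad \|\dot\Phi\|^2=2Q(\Phi).
\end{equation}
In particular, minimizers are analytic in $t$. For \eqref{K} the equations are
\begin{equation}\label{EL}
\ddot\alpha=p'=\rho v\sin\alpha,\qquad \ddot\gamma=q'=(\rho u-v)\sin\gamma .
\end{equation}

\subsection{Statement of the main result}\label{sub:statement}

The problem is invariant under the reflections $\alpha\mapsto-\alpha$ and $\gamma\mapsto-\gamma$, for which $\cD=[0,\pi]^2$ is a fundamental domain. The zeros of $Q$ in $\cD$ are
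\[
Z_1=(0,\bar\gamma),\qquad Z_2=(\pi,\pi-\bar\gamma),\qquad \bar\gamma=\arccos\min\{\rho,1\}.
\]

\begin{proposition}\label{main}
Let $\rho>0$. There is a continuous function $\varphi:[0,\pi]\to(0,\pi)$, of class $C^\infty$ with negative derivative on $(0,\pi)$, satisfying
\begin{equation}\label{phi}
\varphi(\pi-\gamma)=\pi-\varphi(\gamma),\qquad
\frac\pi2<\varphi(\gamma)<\pi-\gamma\quad\text{for }0\le\gamma<\frac\pi2,
\end{equation}
such that the following holds with $\Gamma=\{(\varphi(\gamma),\gamma):0\le\gamma\le\pi\}$.
\begin{enumerate}
\item Up to reflections, every minimizer takes values in $\cD$. The $\cD$-valued minimizers from $(\alpha_0,\gamma_0)\in\cD$ are: exactly one converging to $Z_1$ if $\alpha_0\le\varphi(\gamma_0)$, exactly one converging to $Z_2$ if $\alpha_0\ge\varphi(\gamma_0)$, and no others.

\item Let $\Sigma\subset\T^2$ be the reflection-invariant closed set defined by
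\[
\Sigma\cap\cD=\begin{cases}
\Gamma\cup\big([0,\pi]\times\{0,\pi\}\big),&\rho<1,\\[2pt]
\Gamma\cup\big([\varphi(0),\pi]\times\{0\}\big)\cup\big([0,\varphi(\pi)]\times\{\pi\}\big),&\rho\ge1.
\end{cases}
\]
The minimizer from $X\in\T^2$ is unique if and only if $X\notin\Sigma$. From the endpoints of $\Gamma$ and their reflections there are exactly four minimizers if $\rho<1$, and three if $\rho\ge1$. From the other points of $\Sigma$ there are exactly two.

\item $V$ is not differentiable at any point of $\Sigma$, and $V\in C^{1,1}_{loc}(\T^2\setminus\Sigma)$. If $\rho\ne1$, then $V$ is real analytic on $\T^2\setminus\Sigma$ and $\varphi$ is real analytic on $(0,\pi)$. If $\rho=1$, then $V$ is $C^\infty$ outside $\Sigma\cup\{\sin\gamma=0\}$.

\item Let $\rho\neq1$. Set $\mu=\min\{\rho,\sqrt{1-\rho^2}\}$ if $\rho<1$, and $\mu=\sqrt{\rho-1}$ if $\rho>1$. There is $C$, depending only on $\rho$, such that every minimizer satisfies
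\[
\|\Phi(t)-\overline\Phi\|+\|\dot\Phi(t)\|+\sqrt{Q(\Phi(t))}\le Ce^{-\mu t},\qquad t\ge0 .
\]
For almost every initial datum, $e^{\mu t}\|\Phi(t)-\overline\Phi\|$ has a positive limit.

\item Let $\rho=1$. A minimizer with $\sin\gamma\equiv0$ converges at rate $O(e^{-t})$. Every other minimizer satisfies, as $t\to+\infty$,
\[
t\,\|\Phi(t)-\overline\Phi\|\to2,\qquad t^2\|\dot\Phi(t)\|\to2,\qquad t^4Q(\Phi(t))\to2 .
\]
\end{enumerate}
\end{proposition}

\begin{remark}\label{zero}
If $\rho=0$, then $K\ge\int_0^\infty|\dot\gamma\cos\gamma|\,dt\ge1-|\sin\gamma_0|$ for curves of finite cost. Equality holds exactly when $\alpha$ is constant and $\gamma$ moves with speed $|\cos\gamma|$ to a nearest zero of the cosine. Hence $V=1-|\sin\gamma|$, uniqueness fails exactly on $\{\sin\gamma=0\}$, and the rate is $e^{-t}$.
\end{remark}

\begin{remark}
For $0<\|F_i\|<k_i$, the sharp exponent of head $i$ in physical time is
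\[
\sqrt\beta\,\min\Big\{\|F_i\|,\sqrt{k_i^2-\|F_i\|^2}\Big\}.
\]
Once $k_i\ge\sqrt2\,\|F_i\|$, heavier balancing masses do not improve it.
\end{remark}

\subsection{The steady problem}\label{sub:steady}

For $\rho\le1$ we have $2Q=(v-\rho u)^2+\rho^2a$. For $\rho\ge1$ we have $2Q=(v-u)^2+a+2(\rho-1)(1-uv)$. This gives the zeros $Z_1$ and $Z_2$. They are exchanged by the \emph{central symmetry} $(\alpha,\gamma)\mapsto(\pi-\alpha,\pi-\gamma)$, which preserves $Q$ and fixes $X_*$. Note that $Q(X_*)>0$. Moreover,
\begin{equation}\label{hess}
\nabla^2Q=\begin{pmatrix}\rho uv&-\rho\sin\alpha\sin\gamma\\-\rho\sin\alpha\sin\gamma&\rho uv-v^2+b\end{pmatrix}.
\end{equation}
Hence $\nabla^2Q(Z_1)=\Lambda^2$, where $\Lambda=\diag(\rho,\sqrt{1-\rho^2})$ for $\rho\le1$ and $\Lambda=\diag(\sqrt\rho,\sqrt{\rho-1})$ for $\rho\ge1$.

\subsection{General results}\label{sub:general}

We begin with standard properties of the value function; compare \cite{CS}.

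\begin{lemma}\label{value}
\begin{enumerate}
\item $V$ is Lipschitz and has the same zeros as $Q$. Along a minimizer, $\frac{d}{dt}V(\Phi)=-2Q(\Phi)$, and for $t>0$ the minimizer from $\Phi(t)$ is unique.
\item Any sequence of minimizers has a subsequence converging in $C^1_{loc}$ to a minimizer, which has the same limit at infinity as all the terms of the subsequence.
\item $V$ is differentiable at $X$ if and only if the minimizer from $X$ is unique. In that case $\dot\Phi(0)=-\nabla V(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Phi$ is a minimizer from $X$, the competitor $\Phi+(1-t)_+h$ gives
\begin{equation}\label{semi}
V(X+h)\le V(X)-\dot\Phi(0)\cdot h+C\|h\|^2 .
\end{equation}
Velocities are bounded by \eqref{energy}, so $V$ is Lipschitz. Tails of minimizers are minimizers, which gives the derivative of $V(\Phi)$. Any minimizer from $\Phi(t)$ can be appended to $\Phi|_{[0,t]}$. The result is a minimizer, so it equals $\Phi$ by analyticity. This proves (1).

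For (2), extract a subsequence with a common limit at infinity and with convergent initial positions and velocities. The limit curve is a minimizer by Fatou's lemma. For small $\delta$, the set $\{V<\delta\}$ is a disjoint union of small neighborhoods of the zeros, and a minimizer cannot leave any of them. So the limit at infinity is preserved.

If $V$ is differentiable at $X$, then \eqref{semi} determines $\dot\Phi(0)$, and hence $\Phi$. Conversely, suppose that $\Phi$ is unique. By (2), the initial velocities of minimizers from $X+h$ tend to $\dot\Phi(0)$ as $h\to0$. Then \eqref{semi}, used at $X$ and at $X+h$, gives differentiability.
\end{proof}

Represent the angles in $[-\pi,\pi]$. If $(\alpha,\gamma)$ is a minimizer, so is $(|\alpha|,|\gamma|)$, which is therefore smooth. Thus, if a component lies in $\pi\mathbb Z$ at a positive time, its derivative vanishes there, and by \eqref{EL} it is constant. We record this:
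\begin{equation}\label{sides}
\text{each component is a constant in $\pi\mathbb Z$, or avoids $\pi\mathbb Z$ for all $t>0$.}
\end{equation}
From now on, minimizers are taken with values in $\cD$ unless we refer to $\T^2$. Let $A_j\subset\cD$ be the set of points from which some minimizer converges to $Z_j$. The sets $A_1$ and $A_2$ cover $\cD$, and they are closed by Lemma \ref{value}(2).

\begin{lemma}\label{fold}
\begin{enumerate}
\item The minimizer from a point with $\alpha_0=0$ is unique and has $\alpha\equiv0$.
\item The triangle $\mathcal T=\{\alpha\le\gamma\le\pi-\alpha\}$ contains no point of $A_2$ other than $X_*$.
\item From a point of $\overline\cB$ there is at most one minimizer converging to $Z_1$. It satisfies $u>0$ and $v>0$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1}{The side $\alpha=0$}
Let $\sigma=\arccos(uv)$. This function is $1$-Lipschitz, since $\|\nabla(uv)\|^2=1-u^2v^2-ab$. Also $Q(\alpha,\gamma)=Q(0,\sigma)+av^2/2$. Comparing a minimizer with the curve $(0,\sigma(\Phi))$, we get $av^2\equiv0$. As $v\ne0$ for large $t$, it follows that $\alpha\equiv0$. Then \eqref{energy} determines $|\dot\gamma(0)|$. Since $\dot\gamma$ cannot vanish unless $\Phi\equiv Z_1$, its sign is that of $\bar\gamma-\gamma_0$.

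\step{2}{The triangle}
We have $\mathcal T=\{|v|\le u\}$. Fold $\cD$ onto $\mathcal T$ along its two diagonals. This preserves speeds and the product $uv$, and it replaces $v^2$ by $\min\{u^2,v^2\}$. So a minimizer from $\mathcal T$ satisfies $|v|\le|u|$ at all times, and its folded image is a minimizer. Suppose that it starts from $\mathcal T\setminus\{X_*\}$ and tends to $Z_2$. Then $u$ vanishes at a positive time, and at that time $\Phi=X_*$. The folded image is a smooth curve in $\mathcal T$ through the vertex $X_*$, so its velocity vanishes there. This contradicts \eqref{energy}.

\step{3}{The square}
Fold $\cD$ onto $\overline\cB$ by $(u,v)\mapsto(|u|,|v|)$. This does not increase the cost, so the image of a minimizer from $\overline\cB$ is a minimizer. Suppose that one component of the image equals $\pi/2$ at a positive time. That component has a maximum there, so \eqref{EL} forces the other one to equal $\pi/2$ too. Both derivatives then vanish, contradicting \eqref{energy}. Hence $u$ and $v$ do not vanish for $t>0$, and they are positive if the limit is $Z_1$.

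Let $\Phi$ and $\tilde\Phi$ be two such minimizers from the same point. Define $\hat\Phi$, with values in $\overline\cB$, by $\hat u^2=(u^2+\tilde u^2)/2$ and $\hat v^2=(v^2+\tilde v^2)/2$. The sines of the angles are averaged in the same way. For $\hat f=((f^2+\tilde f^2)/2)^{1/2}$, the Cauchy--Schwarz inequality gives
\[
(\hat f')^2\le\tfrac12\big((f')^2+(\tilde f')^2\big),
\]
with equality only if $f\tilde f'=\tilde ff'$. Apply this to the sine and the cosine of each angle, and use $\hat u\hat v\ge(uv+\tilde u\tilde v)/2$. We obtain $K(\hat\Phi)\le(K(\Phi)+K(\tilde\Phi))/2$. Equality must hold, so $\tilde u/u$ and $\tilde v/v$ are constant. Both ratios tend to $1$, whence $\Phi=\tilde\Phi$.
\end{proof}

We now construct the switching curve.

\begin{lemma}\label{curve}
\begin{enumerate}
\item $V(X\wedge Y)+V(X\vee Y)\le V(X)+V(Y)$ for $X,Y\in\cD$.
\item There is a continuous, strictly decreasing $\varphi:[0,\pi]\to(0,\pi)$ satisfying \eqref{phi}, such that $A_1=\{\alpha\le\varphi(\gamma)\}$ and $A_2=\{\alpha\ge\varphi(\gamma)\}$.
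\item Let a minimizer converge to $Z_1$. If $\gamma_0<\pi/2$, then $\gamma<\pi/2$ and $\alpha+\gamma<\pi$ at all times. If $\alpha_0<\pi/2$, then $\alpha<\pi/2$ at all times.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{hess}, $Q_{\alpha\gamma}\le0$ on $\cD$. Hence
\begin{equation}\label{sub}
K(\Phi\wedge\tilde\Phi)+K(\Phi\vee\tilde\Phi)\le K(\Phi)+K(\tilde\Phi),
\end{equation}
which proves (1). We claim that
\begin{equation}\label{order}
X\le Y,\quad X\in A_2,\quad Y\in A_1\quad\Longrightarrow\quad X=Y .
\end{equation}
Let $\Phi\to Z_2$ and $\tilde\Phi\to Z_1$ be minimizers from $X$ and $Y$. By \eqref{sub}, $\Phi\wedge\tilde\Phi$ is a minimizer from $X$. It equals $\tilde\Phi$ for large $t$, since both coordinates of $Z_1$ are smaller than those of $Z_2$. By analyticity it equals $\tilde\Phi$ for all $t$, which proves \eqref{order}.

By Lemma \ref{fold}(1) and the central symmetry, $(0,\gamma)\notin A_2$ and $(\pi,\gamma)\notin A_1$. So each horizontal section of $\cD$ meets $A_1\cap A_2$. By \eqref{order} it does so at a single point $(\varphi(\gamma),\gamma)$, the sets $A_j$ have the stated form, and $\varphi$ is strictly decreasing. The graph of $\varphi$ is compact, so $\varphi$ is continuous. The central symmetry and Lemma \ref{fold}(2) give \eqref{phi}.

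In (3), the minimizer stays in $A_1$. It avoids $X_*\in A_1\cap A_2$ at positive times, by Lemma \ref{value}(1). Suppose that a component starting below $\pi/2$ reaches $\pi/2$ for the first time. By (2), the other component is then below $\pi/2$. So the curve was in $\overline\cB$ slightly earlier, contradicting Lemma \ref{fold}(3). The bound on $\alpha+\gamma$ follows from \eqref{phi}.
\end{proof}

The next lemma describes the behavior at the threshold.

\begin{lemma}\label{crit}
Let $\rho=1$, and let a minimizer converge to $Z_1=(0,0)$. Then $\alpha$ and $\dot\alpha$ are $O(e^{-t/2})$. If $\gamma\not\equiv0$, then $t\gamma\to2$ and $t^2\dot\gamma\to-2$.
\end{lemma}

\begin{proof}
For large $t$ we have $\alpha/4\le\ddot\alpha\le\alpha$. The maximum principle gives the bound on $\alpha$, and integration gives the bound on $\dot\alpha$. Since $2Q=(1-v)^2+2v(1-u)$, we get
\begin{equation}\label{crit1}
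\dot\gamma^2=(1-\cos\gamma)^2+O(e^{-t}).
\end{equation}
Thus $|\dot\gamma|<\gamma/8$ at every large time at which $\gamma=e^{-t/8}$. So either $\gamma\le e^{-t/8}$ for all large $t$, or $\gamma\ge e^{-t/8}$ for all large $t$.

In the first case, \eqref{EL} gives $|\ddot\gamma|\le Ce^{-t/4}\gamma$. Integrating twice from infinity, we find $\sup_{[t,\infty)}\gamma\le16Ce^{-t/4}\sup_{[t,\infty)}\gamma$, so $\gamma\equiv0$. In the second case, \eqref{crit1} gives $\dot\gamma^2=\frac14\gamma^4(1+o(1))$. Hence $\dot\gamma$ is eventually negative and $\frac{d}{dt}(1/\gamma)\to1/2$.
\end{proof}

To pass from uniqueness to smoothness we use two known results. The first is that a $C^1$ solution of $\|\nabla V\|^2=2Q$ on an open set has a locally Lipschitz gradient \cite{Fat}. The second concerns an equilibrium of an analytic vector field. For each finite $k$, the forward orbits staying close enough to it lie on a $C^k$ manifold tangent to the center-stable subspace \cite{Van}. If the equilibrium is hyperbolic, this is the stable manifold, and it is analytic \cite[Chapter 13]{CL}.

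\begin{lemma}\label{reg}
\begin{enumerate}
\item If $\rho\ne1$, then $V$ is analytic near $Z_1$ in $\T^2$, and $\nabla^2V(Z_1)=\Lambda$.
\item Let $\mathcal O\subset\T^2$ be open. Assume that the minimizer from each point of $\mathcal O$ is unique and stays in $\mathcal O$. Then $V\in C^{1,1}_{loc}(\mathcal O)$. Moreover, $V$ is analytic on $\mathcal O$ if $\rho\ne1$, and $C^\infty$ on $\mathcal O\cap\{\sin\gamma\ne0\}$ if $\rho=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A minimizer starting near $Z_1$ stays near $(Z_1,0)$ in phase space, by Lemma \ref{value}(1) and \eqref{energy}. If $\rho\ne1$, this equilibrium is hyperbolic. Its stable manifold is an analytic graph $\dot\Phi=-\Lambda(\Phi-Z_1)+O(\|\Phi-Z_1\|^2)$. With Lemma \ref{value}(3), this gives (1).

In (2), Lemma \ref{value} shows that $V$ is a $C^1$ solution of $\|\nabla V\|^2=2Q$ on $\mathcal O$. Hence $V\in C^{1,1}_{loc}(\mathcal O)$. Let $\Phi$ be the minimizer from $X\in\mathcal O$. By symmetry, assume that it lies in $\cD$ and tends to $Z_1$. If $\rho\ne1$, then $V$ is analytic near $\Phi(t)$ for large $t$.

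If $\rho=1$, a $C^k$ center-stable manifold is a graph $p=\chi(\alpha,\gamma,q)$. Near $\Phi(t)$, for large $t$, the continuous function $(p,q)=\nabla V$ solves
\[
p=\chi(\alpha,\gamma,q),\qquad p^2+q^2=2Q .
\]
The Jacobian of this system in $(p,q)$ is $2(q+p\chi_q)$. If $\gamma\not\equiv0$, it is nonzero at $\Phi(t)$ for large $t$, by Lemma \ref{crit}. So $\nabla V$ is $C^k$ near $\Phi(t)$.

It remains to carry the regularity back to $X$. Let $h(Y)$ and $h_1(Y)$ be the position and the velocity at time $-t$ of the solution of \eqref{EL} with data $(Y,-\nabla V(Y))$. These maps are analytic, respectively $C^k$, near $\Phi(t)$. The time-$t$ flow $f$ of $-\nabla V$ is Lipschitz near $X$, and $h\circ f=\mathrm{id}$. So the differential of $h$ at $\Phi(t)$ is onto, and $\nabla V=-h_1\circ h^{-1}$ near $X$.
\end{proof}

By \eqref{sides} and Lemmas \ref{fold} and \ref{curve}, we may take $\mathcal O=\cB$. Thus $V\in C^\infty(\cB)$, and $V_{\alpha\gamma}\le0$ on $\cB$ by Lemma \ref{curve}(1). Note also that
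\begin{equation}\label{ppos}
p(t_0)>0\quad\text{if a solution of \eqref{EL} tends to $Z_1$ and has $v\sin\alpha>0$ for $t>t_0$,}
\end{equation}
because $\alpha$ is then strictly convex and convergent.

For $Y\in\cB$, let $\Phi_Y$ be the minimizer from $Y$, extended to all $t\in\mathbb R$ as a solution of \eqref{EL}. Set $\cJ(t)=\partial\Phi_Y(t)/\partial Y$. If $\Phi_Y$ lies in $\cB$ on $(T,\infty)$, it is an integral curve of $-\nabla V$ there. On that interval, $\cJ$ is invertible and $\cJ'=\nabla^2V\,\cJ$. The following lemma, which is the core of the paper, extends the invertibility beyond $\cB$. It does not assume that $\Phi_Y$ is minimizing for negative times.

\begin{lemma}\label{focal}
Let $Y\in\cB$, $\Phi_Y=(\alpha,\gamma)$ and $t_0<0$. Then $\cJ(t_0)$ is invertible in each of the following cases.
\begin{enumerate}
\item[(i)] For some $t_1>t_0$, we have $\Phi_Y\in\cB$ on $[t_1,\infty)$, while $\Phi_Y\in\cD$ and $p,q>0$ on $[t_0,t_1]$.
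\item[(ii)] For $t\ge t_0$, we have $\alpha>0$, $\gamma<\pi/2$ and $\alpha+\gamma<\pi$. Moreover, $\gamma>0$ for $t>t_0$, $\alpha(t_0)\ge\pi/2$ and $\Phi_Y(t_0)\ne(\pi/2,0)$.
\item[(iii)] For $t\ge t_0$, we have $0<\alpha<\pi/2$ and $0<\gamma\le\pi$. Moreover, $\gamma(t_0)\ge\pi/2$.
\end{enumerate}
\end{lemma}

The last lemma concerns masses which start together.

\begin{lemma}\label{together}
If $\rho\ge1$, a minimizer with $\gamma_0=0$ converging to $Z_1$ has $\gamma\equiv0$.
\end{lemma}

Both lemmas are proved in the Appendix.

\subsection{Proof of Proposition \ref{main}}\label{sub:proof}

\begin{proof}
Let $\varphi$ be given by Lemma \ref{curve}. By the central symmetry, (1) follows once we show that the minimizer from $X=(\alpha_0,\gamma_0)\in A_1$ to $Z_1$ is unique. Lemma \ref{fold} covers $X\in\overline\cB$ and $\alpha_0=0$. If $\rho\ge1$ and $\gamma_0=0$, then Lemma \ref{together} and \eqref{energy} give $\dot\alpha=-2\sqrt\rho\sin(\alpha/2)$, and uniqueness follows. In the two remaining cases, $\alpha>0$ and $\gamma>0$ for $t>0$, by \eqref{sides}.

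\step{1}{Uniqueness for $\alpha_0>\pi/2$}
Here $\gamma_0<\pi/2$. Suppose that there are two minimizers from $X$ to $Z_1$. By Lemma \ref{curve}(3) and \eqref{ppos}, they are graphs over $\alpha\in(0,\alpha_0]$, contained in $\{\gamma<\pi/2,\ \alpha+\gamma<\pi\}$. They cross the line $\alpha=\pi/4$ at heights $\lambda_1<\lambda_2$. Indeed, equal heights would give equal velocities, by uniqueness in $\cB$.

For $\lambda\in[\lambda_1,\lambda_2]$, follow $\Phi_{(\pi/4,\lambda)}$ backward in time. As long as $p>0$, write it as a graph $\gamma=f(\alpha,\lambda)$. Let $I$ be the set of $A\in[\pi/4,\alpha_0]$ such that $f$ is defined and $f_\lambda>0$ on $[\pi/4,A]\times[\lambda_1,\lambda_2]$. This set contains $\pi/4$ and is relatively open.

Suppose that $[\pi/4,A)\subset I$ with $A\le\alpha_0$. For $\pi/4\le\alpha<A$, all the graphs lie between the two minimizers. There $v>0$, so $p$ increases backward in time. Hence each curve reaches $\alpha=A$ transversally at a finite time $t_0$. The matrix $\cJ(t_0)$ is invertible: if $A<\pi/2$ the curve is still in $\cB$, and otherwise Lemma \ref{focal}(ii) applies. It maps the independent vectors $\dot\Phi(0)$ and $(0,1)$ to $\dot\Phi(t_0)$ and $\partial_\lambda\Phi(t_0)$. So $f_\lambda(A,\lambda)\ne0$, and $A\in I$.

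Therefore $\alpha_0\in I$, which contradicts $f(\alpha_0,\lambda_1)=f(\alpha_0,\lambda_2)$.

\step{2}{Uniqueness for $\gamma_0>\pi/2$}
Here $0<\alpha_0<\pi/2$. By Lemma \ref{curve}(3), two minimizers from $X$ to $Z_1$ satisfy $\alpha\le\hat\alpha$ for some $\hat\alpha<\pi/2$. Choose $\hat\gamma\in(\bar\gamma,\pi/2)$ with $\cos\hat\gamma<\rho\cos\hat\alpha$. Then $Q_\gamma>0$ on $(0,\hat\alpha]\times[\hat\gamma,\pi)$.

We have $V_\gamma>0$ on the segment $(0,\hat\alpha]\times\{\hat\gamma\}$. Otherwise, a minimizer from the segment would have $\dot\gamma(0)\ge0$. Since $\alpha$ decreases along it, $\gamma$ would remain convex and increasing, which is impossible.

Thus the curves $\Phi_Y$ through the segment, followed backward, have $q$ positive and increasing while they stay in the rectangle. They are graphs over $\gamma$ there. We now repeat Step 1, exchanging $\alpha$ and $\gamma$, with this segment in place of the line $\alpha=\pi/4$ and with Lemma \ref{focal}(iii) in place of (ii). This completes the proof of (1).

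\step{3}{Number of minimizers and regularity of $V$}
By \eqref{sides}, the minimizers in $\T^2$ from $X\in\cD$ are the $\cD$-valued ones and their images under the reflections fixing $X$. A minimizer from a side $\alpha\in\{0,\pi\}$ stays on that side. A minimizer from the side $\gamma=0$ stays on it if and only if $\rho\ge1$ and its limit is $Z_1$, by Lemma \ref{together}. Otherwise it differs from its mirror image. The side $\gamma=\pi$ is symmetric. Counting gives (2).

By Lemma \ref{value}(1), minimizers avoid $\Sigma$ for $t>0$. So Lemma \ref{reg} applies to $\mathcal O=\T^2\setminus\Sigma$. Together with Lemma \ref{value}(3), this proves the assertions on $V$ in (3).

\step{4}{Regularity of $\varphi$}
Let $X\in\Gamma$ with $0<\gamma_0<\pi$. Let $\Phi\to Z_1$ and $\tilde\Phi\to Z_2$ be the minimizers from $X$. As in the proof of \eqref{order}, $\Phi\le\tilde\Phi$. Since $Q_{\alpha\gamma}\le0$, each component $y$ of $\tilde\Phi-\Phi$ satisfies $y\ge0$, $y(0)=0$ and $\ddot y\le Cy$. As $y\not\equiv0$, Gronwall's inequality forces $\dot y(0)>0$.

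If $X=X_*$, the two initial velocities are opposite, so $\Phi$ has $p(0),q(0)>0$. Thus, for every such $X$, we can write $\Phi=\Phi_Y(\cdot+t_0)$ with $Y\in\cB$, and Lemma \ref{focal} shows that $\cJ(t_0)$ is invertible. For $\tilde Y$ near $Y$, the formula
\[
V_1\big(\Phi_{\tilde Y}(t_0)\big)=K\big(\Phi_{\tilde Y}(\cdot+t_0)\big)
\]
defines a smooth function $V_1$ near $X$, analytic if $\rho\ne1$. The first variation formula gives $\nabla V_1(X)=-\dot\Phi(0)$. By (1) and Lemma \ref{value}(2), $V=V_1$ on $A_1$ near $X$.

Define $V_2$ symmetrically. Near $X$, the curve $\Gamma$ lies in $\{V_1=V_2\}$, and both partial derivatives of $V_1-V_2$ are positive. The implicit function theorem gives the assertions on $\varphi$.

\step{5}{Rates}
Let $\rho\ne1$. By Lemma \ref{value}(1), every minimizer enters $\{V<\delta\}$ within a time depending only on $\rho$ and $\delta$. For small $\delta$, Lemma \ref{reg}(1) shows that $y=\Phi-\overline\Phi$ then solves an analytic equation $\dot y=-\Lambda y+O(\|y\|^2)$. Hence $\frac{d}{dt}\|y\|\le-\mu\|y\|+C\|y\|^2$. With \eqref{energy}, this gives the estimate in (4).

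By variation of constants, $e^{\mu t}y$ converges, and if the limit is zero then $y=O(e^{-\mu_1t})$ for some $\mu_1>\mu$. This happens only if $y\equiv0$, or if $\Lambda$ has distinct eigenvalues and $y$ lies on the strong stable curve. The corresponding initial data lie on finitely many trajectories of \eqref{EL}, which form a null set. This proves (4).

Finally, (5) follows from Lemma \ref{crit} and \eqref{energy}, and from $\dot\alpha=-2\sin(\alpha/2)$ when $\gamma\equiv0$.
\end{proof}

\section{The closed-loop solution}\label{sec:closed}

The feedback $-\nabla V$ was proposed in \cite[section 4]{GPS}. Proposition \ref{main} identifies its domain and shows that the closed-loop equation is well posed there.

\begin{proposition}
Let $\rho>0$ and $X\notin\Sigma$. The problem $\dot\Phi=-\nabla V(\Phi)$, $\Phi(0)=X$, has a unique solution on $[0,\infty)$. It never meets $\Sigma$, and it is the minimizer from $X$.
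\end{proposition}

\begin{proof}
By Lemma \ref{value} and Proposition \ref{main}(2), the minimizer avoids $\Sigma$ and solves the equation. The vector field is locally Lipschitz outside $\Sigma$, which gives uniqueness.
\end{proof}

Thus a choice between optimal motions is needed only at time zero, and only for data in $\Sigma$. In physical time, the feedback for head $i$ is $-\nu_i\nabla V$ with $\rho=\rho_i$.

\section{Conclusions and perspectives}\label{sec:concl}

For heads with two equal masses, the minimizers of \eqref{J} have been counted, their limits identified and their rates of convergence computed. The proofs use the reflection symmetries of the model and the sign of $Q_{\alpha\gamma}$ on $\cD$. They do not cover unequal masses, more than two masses per head, or constraints on the velocities. It would be interesting to know whether a similar description holds in those cases, and whether $\varphi$ admits a closed formula.

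\appendix
\section*{Appendix}

Here we prove Lemmas \ref{focal} and \ref{together}. Recall that primes denote derivatives in \emph{backward} time. In the interior of $\cD$, set
\[
P=\frac p{\sin\alpha},\qquad R=\frac q{\sin\gamma},\qquad S=1+R^2 .
\]
Then \eqref{energy} and \eqref{EL} become
\begin{equation}\label{PR}
u'=-aP,\quad v'=-bR,\quad P'=\rho v-uP^2,\quad R'=\rho u-vS,\quad aP^2+bR^2=2Q .
\end{equation}

\section{Proof of Lemma \ref{focal}}

Let $\xi=\cJ\xi_0$ with $\xi_0\ne0$, so that $\xi''=\nabla^2Q\,\xi$. We must show that $\xi(t_0)\ne0$. For a symmetric matrix $N(t)$, set
\[
\Delta_N=\nabla^2Q-N'-N^2,\qquad \cE_N=\langle\xi'-N\xi,\xi\rangle .
\]
Differentiation gives
\begin{equation}\label{picone}
\cE_N'=\|\xi'-N\xi\|^2+\langle\Delta_N\xi,\xi\rangle .
\end{equation}
This yields the following criterion.
\begin{itemize}
\item[$(*)$] If $t_0<t_1$, $N$ is smooth and $\Delta_N\ge0$ on $[t_0,t_1]$, and $\cE_N(t_1)\ge0$, then $\xi(t_0)\ne0$.
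\end{itemize}
Indeed, if $\xi(t_0)=0$, then $\cE_N(t_0)=0$. So \eqref{picone} forces $\xi'=N\xi$ on $[t_0,t_1]$, and $\xi\equiv0$.

\subsection*{Case (i)}
Take $N_*=\diag(Q_\alpha/p,\,Q_\gamma/q)$ and
\[
E=\begin{pmatrix}q/p&-1\\-1&p/q\end{pmatrix}\ge0 .
\]
Then $\Delta_{N_*}=-Q_{\alpha\gamma}E\ge0$. At time $t_1$, the identity $\nabla^2V\,\nabla V=\nabla Q$ gives
\begin{equation}\label{tangent}
\nabla^2V-N_*=-V_{\alpha\gamma}E\ge0 .
\end{equation}
Hence $\cE_{N_*}(t_1)\ge0$, and $(*)$ applies. \qed

\subsection*{Case (ii)}
By \eqref{ppos}, $p>0$ on $[t_0,\infty)$. Let $T\ge t_0$ be the time at which $\alpha=\pi/2$. Then $0<\gamma(T)<\pi/2$, and the curve lies in $\cB$ for $t>T$.

\step{1}{Two Riccati subsolutions}
Set
\[
D=P^2-\frac{\rho^2}S,\qquad \ell=-\frac{\rho R'}S,\qquad \zeta=\frac{uD}P .
\]
From \eqref{PR} we obtain
\begin{equation}\label{D}
P'=\ell-uD,\qquad D'=2\ell\Big(P-\frac{\rho R}S\Big)-2uPD .
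\end{equation}
Let $N_0=\diag(uP,vR)$ and $N_1=N_0-\diag(\zeta,0)$. By \eqref{hess} and \eqref{PR},
\[
\Delta_{N_0}=\begin{pmatrix}aP^2&-\rho\sqrt{ab}\\-\rho\sqrt{ab}&bS\end{pmatrix},\qquad
\Delta_{N_1}=\Delta_{N_0}+\diag(\zeta'+2uP\zeta-\zeta^2,\,0).
\]
So $\Delta_{N_0}$ is positive definite where $D>0$. Substituting \eqref{D} into $\zeta'=-aD+uD'/P-uDP'/P^2$, we find
\[
aD+\zeta'+2uP\zeta-\zeta^2=\frac{u\ell}{P^2}\bigg[\Big(P-\frac{\rho R}S\Big)^2+\frac{\rho^2}{S^2}\bigg].
\]
The left side equals $\det\Delta_{N_1}/(bS)$. Hence $\Delta_{N_1}\ge0$ where $u\ge0$ and $R'\le0$.

\step{2}{The inequality $\cE_{N_0}(T)\ge0$}
We have $R'(T)=-vS<0$. Let $t_*\in(T,\infty]$ be the first later zero of $R'$. By \eqref{picone}, $\cE_{N_1}$ is nonincreasing in $t$ on $[T,t_*)$. We show that its limit at $t_*$ is nonnegative.

Suppose that $t_*<\infty$. At any zero of $R'$ we have $R''=bRS-\rho aP$. So every critical point of $R$ with $R\le0$ is a strict local maximum. If $R(t_*)\le0$, then $R$ would decrease forever after $t_*$. Since $\frac d{dt}\log\tan(\gamma/2)=-R$, this contradicts $\gamma<\pi/2$. Hence $q(t_*)>0$. As $R'=\ell=0$ at $t_*$, we have $N_1(t_*)=N_*(t_*)$. Then \eqref{tangent} gives $\cE_{N_1}(t_*)\ge0$.

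Suppose that $t_*=\infty$, so that $R$ increases with $t$. If $\rho=1$, then $R$ is positive at some time, because $\gamma\to0$. It follows that $\gamma$ decays exponentially, contradicting Lemma \ref{crit}. So $\rho\ne1$. By Lemma \ref{reg}(1) and the evenness of $V$ in each variable, $P$ has a positive limit and $R$ is bounded. Thus $N_1$ is bounded. Also $\xi,\xi'\to0$, since $\dot\xi=-\nabla^2V\,\xi$ and $\Lambda>0$. Hence $\cE_{N_1}\to0$.

In both cases $\cE_{N_1}\ge0$ on $[T,t_*)$. If $t_0=T$, we conclude by $(*)$. Otherwise we retain $\cE_{N_0}(T)=\cE_{N_1}(T)\ge0$, where the equality holds because $u(T)=0$.

\step{3}{The inequality $D(T)\ge0$}
If $q>0$ on $[t_0,T]$, case (i) applies. So we assume that $q\le0$ somewhere on $[t_0,T]$. Set $H=bS=b+q^2$, so that $\dot H=-2\rho u\dot v$. We claim that
\begin{equation}\label{H}
b\le H\le1+\theta\quad\text{at time }T,\qquad \theta=\frac{\rho^2v(T)^2}{1+2\rho}.
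\end{equation}
If $q(T)\le0$, then $H$ is nondecreasing from $T$ up to the first time, possibly infinite, at which $q=0$. Hence $H(T)\le1$. If $q(T)>0$, let $t_1$ be the last zero of $q$ in $[t_0,T]$, and set $v_1=v(t_1)$. On $[t_1,T]$ we have $\dot v\ge0$ and $|u|\le|u(t_1)|\le v_1$, because $\alpha$ decreases and $\alpha+\gamma<\pi$. Therefore
\[
H(T)\le1-v_1^2+2\rho v_1\big(v(T)-v_1\big)\le1+\theta ,
\]
which proves \eqref{H}.

At time $T$ we have $P^2=\kappa+1-H$. So $D(T)\ge0$ is equivalent to
\[
\Psi(H):=H(\kappa+1-H)-\rho^2b\ge0 .
\]
If $\rho\le1$, then $\Psi(b)=b(1-b)\ge0$ and $\Psi(1+\theta)=\theta(\rho^2+2\rho-\theta)\ge0$. We conclude by \eqref{H} and the concavity of $\Psi$.

If $\rho>1$, then $\Psi(H)=\rho^2v^2-(H-\rho)^2$, and \eqref{H} gives $H\le\rho(1+v)$. It remains to prove $H\ge\rho(1-v)$ at time $T$. Using \eqref{energy}, define for $t\ge T$
\[
U=\rho(1-u)(1+v)-p^2=H-\rho(1+u)(1-v).
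\]
Then $U'=\rho\,[(1-v)p\sin\alpha-(1-u)q\sin\gamma]$. Where $U\le0$, we have $p^2\ge\rho(1-u)(1+v)$ and $q^2<\rho(1+u)(1-v)$, so $U'>0$. Thus, once $U\le0$, it decreases strictly for all later times. This is incompatible with $U\to0$. Hence $U(T)>0$, which is the required bound.

\step{4}{Conclusion}
On $(t_0,T]$ we have $u\le0<v$, so $\ell>0$. At a zero of $D$ we have $P=\rho/\sqrt S>\rho R/S$, so $D'>0$ by \eqref{D}. By Step 3, $D>0$ on $(t_0,T)$. By Step 2 and \eqref{picone}, $\cE_{N_0}$ is therefore bounded below by a positive constant as $t\downarrow t_0$.

On the other hand, $N_0=O(1/(t-t_0))$, since $\gamma$ has at most a simple zero at $t_0$. If $\xi(t_0)=0$, then $\cE_{N_0}\to0$, a contradiction. \qed

\subsection*{Case (iii)}
Let $T\ge t_0$ be the last time at which $\gamma=\pi/2$. Then $p(T)>0$ by \eqref{ppos}. Also $q(T)>0$, because $\ddot\gamma(T)>0$ and $\gamma<\pi/2$ afterwards. By case (i), $\cJ(T)$ is invertible. Before $T$, the function $q$ increases backward in time. So we may use $g=\gamma-\pi/2\in[0,\pi/2]$ as the parameter. Set $s=\sin g=-v$.

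\step{1}{A scalar Riccati equation}
Multiply time by $c=\max\{1,\sqrt\rho\}$. This replaces $Q$ by $Q/c^2$, and we keep the notation $p$, $q$ and primes. Set $\varrho=\min\{\rho,1\}$ and $m=\varrho s\sin\alpha$. Then
\begin{equation}\label{b1}
p'=-m,\qquad p^2+q^2\ge s^2+2\varrho us+\varrho^2=(s+\varrho u)^2+\varrho^2a .
\end{equation}
For $\rho\ge1$, this uses $(s^2+2\rho-1)/\rho\ge1+s^2$.

While $\cJ$ is invertible, $M=\cJ'\cJ^{-1}$ is symmetric and satisfies $M'=c^{-2}\nabla^2Q-M^2$ and $M(p,q)^\top=c^{-2}\nabla Q$. For $n=-M_{11}$ and $\eta=-M_{12}$, this gives
\begin{equation}\label{b2}
n'=\varrho us+n^2+\eta^2,\qquad
\eta'=\varrho\sin\alpha\sin\gamma-\eta\operatorname{tr}M,\qquad np+\eta q=m .
\end{equation}
Since $V_{\alpha\gamma}\le0$ in $\cB$, we have $\eta\ge0$ at $g=0$, and hence throughout. It follows that $n\le0$ at $g=0$.

As $q$ is bounded away from zero, $M$ is bounded as long as $n$ is. So it suffices to show that the nondecreasing function $n$ does not tend to $+\infty$ at any $g\le\gamma(t_0)-\pi/2$.

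\step{2}{The part where $p\ge0$}
Suppose that $p\ge0$ and $n\ge s>0$ at some point. Set $d=q\eta/n\ge0$ and $\sigma=s+\varrho u$. Then $d+p=m/n\le\varrho\sin\alpha$, so \eqref{b1} gives $q^2\ge\sigma^2+d^2$. Therefore
\begin{equation}\label{b3}
\frac{n'}{n^2}\le\frac\sigma s+\frac{d^2}{q^2}\le\frac\sigma s\Big(2-\frac{\sigma^2}{q^2}\Big)\le\frac{4\sqrt6}9\,\frac qs<\frac qs\,\sinh1 .
\end{equation}
Let $L=\log\cot(g/2)$, so that $\cosh L=1/s$ and $L'=-q/s$. Define the $C^1$ function
\[
\Theta(L)=\begin{cases}\cosh L,&L\ge1,\\ e^{-1}+L\sinh1,&0\le L\le1.\end{cases}
\]
Then $\bar n=1/\Theta(L)$ satisfies $\bar n\ge s$ and $\bar n'\ge\bar n^2(q/s)\sinh1$.

For small $g>0$ we have $n<\bar n=s$. Indeed, if $n=0$ at $g=0$, then $\eta=0$ and $n'=0<s'$ there. By \eqref{b3}, there is no first point of contact. Hence $n\le1/\Theta(L)$ as long as $p\ge0$.

\step{3}{The part where $p\le0$}
It remains to treat the case in which $p$ vanishes at some $g_1\in(0,\pi/2)$. The subscript $1$ denotes values at $g_1$. For $g\ge g_1$, set $w=-p\ge0$ and $\tau=g-g_1$. By \eqref{b2},
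\[
n'=\varrho us+n^2+(m+wn)^2/q^2 .
\]
By comparison, we may replace $n$ by the solution of this equation with initial value $n_1=1/\Theta(L_1)>0$. We redefine $\eta=(m+wn)/q$ accordingly.

Let $x'=-(n+w\eta/q)x$ with $x(g_1)=1$, so that $0<x\le1$. Set $z=nx$ and $y=q\eta x=mx+wz$. Direct differentiation gives
\begin{equation}\label{b4}
-\frac{dx}{dg}=\frac zq+\frac{wy}{q^3},\qquad
\frac{dz}{dg}=\frac{\varrho usx}q+\frac{my}{q^3},\qquad
\frac{dy}{dg}=\varrho x\sin\alpha\cos g .
\end{equation}
Since $\alpha\le\alpha_1$ and $y(g_1)=m_1$, we get $y\le\varrho s\sin\alpha_1$. From $(w^2)'=2\varrho su'$ we get $w^2\le2\varrho s(u-u_1)$. So \eqref{b1} gives
\[
q\ge W:=\sqrt{s^2+2\varrho u_1s+\varrho^2}.
\]
The function $h=\varrho s/W$ increases with $g$, and $h/W\le\frac1{2(1+u_1)}$.

Now $dw/dg=m/q$ yields $w\le\tau h\sin\alpha_1$. Then $du/dg=w\sin\alpha/q\le\tau/2$, so $u\le u_1+\tau^2/4$. By \eqref{b4},
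\[
\frac{dz}{dg}\le h\Big(u+a_1\frac hW\Big)\le h\Big(\frac{1+u_1}2+\frac{\tau^2}4\Big),
\qquad
z\le n_1+h\Big(\frac{1+u_1}2\,\tau+\frac{\tau^3}{12}\Big).
\]
Also $wy/q^3\le\tau a_1h^2/W^2\le\tau/4$. Hence
\[
-\frac{dx}{dg}\le\frac{n_1}s+\frac\tau2+\frac{\tau^3}{24}.
\]
With $\varepsilon=\pi/2-g_1$, integration gives
\begin{equation}\label{b5}
1-x\le\frac{L_1}{\Theta(L_1)}+\frac{\varepsilon^2}4+\frac{\varepsilon^4}{96},
\qquad L_1=\log\frac{1+\sin\varepsilon}{\cos\varepsilon}.
\end{equation}

\step{4}{The right side of \eqref{b5} is less than $1$}
If $L_1\le1$, then $\varepsilon\le L_1\le1$ and $L_1/\Theta(L_1)\le1/\cosh1<0.65$. So the right side is less than $0.92$.

If $L_1\ge1$, that is, $\tan\varepsilon\ge\sinh1$, the right side equals $f(\varepsilon)=L_1\cos\varepsilon+\varepsilon^2/4+\varepsilon^4/96$. On this interval,
\[
\frac{df}{d\varepsilon}=1-L_1\sin\varepsilon+\frac\varepsilon2+\frac{\varepsilon^3}{24},\qquad
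\frac{d^2f}{d\varepsilon^2}\le-\sinh1+\frac12+\frac{\pi^2}{32}<-\frac13 .
\]
At $\varepsilon=5/4$ we have $\sin\varepsilon=0.94898\ldots$, $\cos\varepsilon=0.31532\ldots$ and $L_1=1.8214\ldots$. So $f<0.991$ and $|df/d\varepsilon|<0.03$ at that point. By Taylor's formula, $f<0.991+\frac32(0.03)^2<1$ on the whole interval.

Thus $x$ is bounded away from zero, and $n=z/x$ is bounded. \qed

\section{Proof of Lemma \ref{together}}

Suppose that $\gamma\not\equiv0$. Then $0<\alpha_0<\pi$. By \eqref{sides}, Lemma \ref{curve}(3) and \eqref{ppos}, for $t>0$ we have $0<v<1$, $u+v>0$ and $P>0$. Set $x=1-u$ and $y=1-v$, so that $0<y<1$ and $x+y<2$. Define
\[
F=R+\tfrac12xP .
\]

\step{1}{At a zero of $F$ we have $F'>0$}
At such a point, the last identity in \eqref{PR} reads $xP^2(8-4x+bx)=8Q$. Since $2Q=2\rho(1-uv)-b$, the other identities give
\[
F'=\rho\Big(u+\frac{xv}2\Big)-v+\frac{(2-vx)\big(2\rho(1-uv)-b\big)}{8-4x+bx}.
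\]
For fixed $u$ and $v$, this expression is affine in $\rho$ and negative at $\rho=0$. So it suffices to show that it is positive at $\rho=1$. There it equals $y\,\Pi/(2(8-4x+bx))$, where
\begin{align*}
\Pi&=(16-24x+10x^2)+y(4+2x-5x^2)+x^2y^2\\
&=(16+4y)-2(12-y)x+(10-5y+y^2)x^2 .
\end{align*}
If $x\le1.1$, both brackets in the first line are positive. If $x>1.1$, then $y<0.9$. The reduced discriminant of the second line, as a polynomial in $x$, is $-16+16y+5y^2-4y^3$. It increases on $[0,1]$ and is negative at $y=0.9$. In both cases $\Pi>0$.

\step{2}{Conclusion}
Since $\gamma\to0$, we have $R>0$, and hence $F>0$, at arbitrarily large times. By Step 1, $F>0$ for all $t>0$. Therefore
\[
\frac d{dt}\log\tan\frac\gamma2=-R\le P,
\]
and $P$ is bounded near $t=0$. So $\log\tan(\gamma/2)$ is bounded below as $t\downarrow0$, which contradicts $\gamma_0=0$. \qed

\end{document}
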